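# Truthful Markov Planning Is Weighted Optimal Planning: A Roberts Theorem for Agents with Private State

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that a planner chooses a feasible joint action in every period for agents whose local Markov decision processes (MDPs) are private. Groves transfers make the welfare-optimal policy truthful. We determine which other Markov policies can be made truthful when the local MDPs are arbitrary. The only efficiency requirement is that each agent can obtain any one of its own actions by some report. For every number of agents and every feasibility constraint, a deterministic truthful policy must, up to ties, exactly optimize a weighted sum of rewards plus a fixed offset for each joint action. When conflicts between actions connect the agents, all weights are positive, and a randomized truthful policy must give each agent the action probabilities of a weighted optimal policy with a fixed convex regularizer. This is Roberts' conclusion in a domain without externalities, where it fails for one-shot mechanisms. It follows that, unless P = NP, no polynomial-time deterministic truthful Markov policy approximates welfare within even an exponential factor. Markov chains that stay frozen while inactive are an exception. There, an index policy is truthful exactly when each agent's index is an increasing transformation of its Gittins index.

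## 1 Introduction

Suppose that several self-interested agents act in an uncertain world. Each has a private local MDP, and a planner must repeatedly choose a joint action subject to a feasibility constraint. Cavallo, Parkes and Singh [2006] showed that the optimal joint policy can be implemented with truthful reports in every state. They also observed that this policy is usually too hard to compute. A planner who wants something cheaper, or who cares about revenue or fairness, needs to know which *other* policies can be made truthful.

For example, take a server shared by jobs whose values and progress are known only to their owners. If the server is allocated once, any rule under which a higher bid never hurts can be made truthful. It is tempting to pick such a rule, feed it an estimate of each job's current worth, and run it every period. We show that, as long as a job with enough at stake can always win, no transfers make this truthful unless the result happens to solve a weighted version of the full planning problem.

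Our results concern Markov policies, whose decisions depend only on the agents' current types. Transfers may depend on the whole history.

- For any feasibility constraint, deterministic truthful policies that are decisive in the above sense are affine maximizers (Theorem 2). We assume neither independence of irrelevant alternatives nor non-bossiness, and resources may be left idle.
- If conflicts connect the agents, decisive randomized truthful policies are affine maximizers with a convex regularizer (Theorem 3). This covers a shared resource and repeated combinatorial auctions.
- A deterministic truthful Markov policy cannot gain tractability by settling for an approximation (Corollary 1).
- For frozen Markov chains the conclusion fails, and we characterize the truthful index policies (Theorem 5).

The source of the rigidity is simple. In a one-shot problem an agent does not care what the others receive. In a dynamic problem, agent $i$'s action changes its next type, and so changes the competition that agent $j$ will face. The incentive constraints of both agents then bear on the same decision, and they must agree.

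### 1.1 Related work

Roberts [1979] proved that when valuations over three or more outcomes are unrestricted, every onto truthful rule is an affine maximizer. This fails when agents care only about their own allocation, as Myerson's [1981] auctions show. Lavi, Mu'alem and Nisan [2003] recover a version of it for combinatorial auctions by assuming decisiveness and independence of irrelevant alternatives. Nath and Sen [2015] treat selfish valuations under non-bossiness. Without such assumptions, Dobzinski and Nisan [2011] exhibit truthful multi-unit auctions that are nearly efficient and are not affine maximizers. We do not use Roberts' theorem in our proofs.

In dynamic settings, Bergemann and Välimäki [2010] and Athey and Segal [2013] improved the participation and budget properties of efficient mechanisms. Cavallo [2008] and Yoon [2020] characterize the *transfers* that implement the efficient policy, whereas we characterize the *policies*. Pavan, Segal and Toikka [2014] characterize implementability for one-dimensional states by a monotonicity condition on each agent. Dynamic affine maximizers are used by Kakade, Lobel and Nazerzadeh [2013] and by Curry et al. [2024]. The latter motivate them by instances with unrestricted rewards, where Roberts' theorem applies directly. We know of no earlier dynamic characterization of this kind for agents who care only about their own actions.

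Continuation payoffs behave like interdependent values. The idea that ex post incentive constraints force such agents to agree, and its link to potentials, is due to Jehiel et al. [2006; 2008] in static models. The potentials we construct are the weighted potentials of Monderer and Shapley [1996].

## 2 Preliminaries

There are agents $I=\{1,\dots,n\}$, $n\ge2$, with a common discount factor $\gamma\in(0,1)$. Agent $i$ has a finite set $A_i$ of at least two actions. The feasible joint actions form a set $F\subseteq\prod_iA_i$.

A *type* $\theta_i\in\Theta_i$ is the payoff-relevant part of agent $i$'s situation. It is a finite MDP with actions $A_i$ and nonnegative rewards, together with a current state from which all states are reachable, taken up to renaming of states. Every such type is allowed. Action $\alpha$ yields reward $r_i(\theta_i,\alpha)$ and a lottery $\tau_i(\theta_i,\alpha)$ over next types. Lotteries have finite support and are independent across agents. Equivalently, the planner knows one universal local MDP whose private state is the type.

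We write $o$ for the one-state type with zero rewards, and also for the profile of such types. Given rewards $r_i\in\mathbb R_{\ge0}^{A_i}$ and a lottery $\sigma_i(\alpha)$ for each action, $[r_i,\sigma_i]$ is the type with a fresh initial state that has these rewards and transitions. Let $\mathcal D_i$ be the vector space spanned by differences of lotteries on $\Theta_i$. Functions of type profiles are extended multilinearly to lotteries and their differences.

A *Markov policy* is a map $\pi:\prod_i\Theta_i\to\Delta(F)$, with marginal $\pi_i(\theta)$ on $A_i$. Each period the agents report types, the planner draws an action from $\pi$ at the reports, and transfers are paid. An agent maximizes its expected discounted rewards plus transfers.

**Definition 1. (Truthfulness)** *A Markov policy is truthful if there are transfers, possibly history-dependent, with the following property. After every history and at every type profile, truthful reporting is optimal for each agent when the others report truthfully. Expected discounted transfers under truthful reporting must converge absolutely.*

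This is the strong form of Markov perfect equilibrium obtained by Cavallo, Parkes and Singh, now usually called periodic ex post incentive compatibility.

**Definition 2. (Decisiveness and conflict)** *A policy is decisive if $\sup_{\theta_i}\pi_i(\theta_i,\theta_{-i})(\alpha)=1$ for all $i$, $\alpha\in A_i$ and $\theta_{-i}$. Agents $i$ and $j$ conflict if some $\alpha\in A_i$ and $\beta\in A_j$ never occur together in $F$. The set $F$ is conflict-connected if the graph of conflicts is connected.*

Decisiveness asks little of a deterministic policy. If every action occurs in $F$, any deterministic policy that guarantees a fixed positive fraction of the optimal welfare is decisive, since it must honor a large enough one-time reward.

The known truthful mechanisms have the following form. Fix weights $w_i>0$ and a proper closed convex function $R:\Delta(F)\to\mathbb R\cup\{\infty\}$. In the *$(w,R)$-planning problem*, the planner picks $\mu\in\Delta(F)$ each period and earns $\mathbb E_{a\sim\mu}\sum_iw_ir_i(\theta_i,a_i)-R(\mu)$.

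---

**Mechanism 1. (Weighted-Groves)** *In every period:*

1. *The agents report $\hat\theta$.*
2. *The planner takes a lottery $\mu$ that is optimal at $\hat\theta$ in the $(w,R)$-planning problem, and draws $a\sim\mu$.*
3. *Agent $i$ is paid $\big(\sum_{j\ne i}w_jr_j(\hat\theta_j,a_j)-R(\mu)\big)/w_i$.*

---

This is truthful by the usual argument. Any reporting strategy of agent $i$ induces a policy for the planning problem and earns $1/w_i$ times its value. Linear $R$ gives fixed offsets for the joint actions. Negative entropy gives soft-max planning [Geist et al., 2019].

Our converse uses truthfulness only through one inequality, which comes from a standard envelope argument.

**Lemma 1.** *If $\pi$ is truthful, there are functions $U_i$ on type profiles, with $U_i(o,\theta_{-i})=0$, for which the following holds. Put $v_i(\theta)(a)=r_i(\theta_i,a_i)+\gamma U_i(\tau(\theta,a))$. Whenever $\theta'$ and $\theta$ differ only in coordinate $i$,*

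$$U_i(\theta')-U_i(\theta)\ \ge\ \langle\pi(\theta),\,v_i(\theta')-v_i(\theta)\rangle.\tag{1}$$

*Proof.* Let $U_i(h,\theta)$ be the truthful payoff after history $h$. Fix $h$ and $\theta$. For $\lambda\in[0,1]$, let $\lambda\theta_i$ be $\theta_i$ with its rewards scaled by $\lambda$, and let $u(\lambda)$ be its truthful payoff. Let $V(\lambda)$ be the expected discounted *unscaled* reward when $i$ sends the reports of $\lambda\theta_i$. The function $V$ is bounded, and it does not depend on $h$ because $\pi$ is Markov.

Type $\lambda'\theta_i$ can imitate $\lambda\theta_i$, by private simulation if $\lambda'=0$. Hence $u(\lambda')\ge u(\lambda)+(\lambda'-\lambda)V(\lambda)$, and so $u(1)-u(0)=\int_0^1V$. Types with no rewards can all imitate one another. Therefore $U_i(\theta):=U_i(h,\theta)-U_i(h,(o,\theta_{-i}))$ is independent of $h$.

Inequality (1) says that $\theta_i'$ does not gain by reporting $\theta_i$ once and being truthful afterwards. The subtracted terms cancel because they do not involve $i$'s type. □

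Adding (1) to its reverse gives

$$\langle\pi(\theta')-\pi(\theta),\,v_i(\theta')-v_i(\theta)\rangle\ge0.\tag{2}$$

Say that $[r_i,\sigma_i]$ has *bonus $y\in\mathbb R$ for $\alpha$* if $r_i$ equals $y^+=\max(y,0)$ at $\alpha$ and $y^-=\max(-y,0)$ elsewhere. With everything else fixed, (2) shows that the probability $x(y)$ of $\alpha$ is nondecreasing in $y$. It also shows that $y\,(x(y)-x^*)$ is bounded below for every probability $x^*$ of $\alpha$ that some report attains. So for a decisive policy, $x(y)\to1$ as $y\to\infty$ and $x(y)\to0$ as $y\to-\infty$.

## 3 Truthful Planning: The General Setting

Throughout this section $\pi$ is truthful and decisive. It may be randomized unless we say otherwise. We first show that the payoffs $U_i$ derive from one common function. We then show that this function solves a Bellman equation.

### 3.1 A common objective

Say that $i$ is *exposed* to $j\neq i$, written $i\to j$, if the cross difference $U_i(\delta,\varepsilon,\sigma_{-ij})$ is nonzero for some $\delta\in\mathcal D_i$, $\varepsilon\in\mathcal D_j$ and lotteries $\sigma_{-ij}$. Since $U_i(o,\cdot)=0$, this just means that $U_i$ depends on $\theta_j$.

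We probe the policy with profiles in which only one agent's future depends on today's action. Fix $i$ and $\alpha\in A_i$. Take $y\in\mathbb R$, a profile of lotteries $\sigma$, and $\delta\in\mathcal D_i$ such that $\sigma_i+\delta$ is a lottery. The *test profile* $z=z(y,\delta,\sigma)$ is defined as follows.

- Agent $i$ has bonus $y$ for $\alpha$. It moves to $\sigma_i+\delta$ after $\alpha$ and to $\sigma_i$ otherwise.
- Each $j\ne i$ earns nothing now and moves to $\sigma_j$ after every action.

Let $x(z)$ be the probability that $a_i=\alpha$, and put $D_k=\gamma U_k(\delta,\sigma_{-i})$ for each agent $k$. Then

$$v_i(z)(a)=y^-+\gamma U_i(\sigma)+\mathbf 1[a_i=\alpha](y+D_i),\qquad v_j(z)(a)=\gamma U_j(\sigma)+\mathbf 1[a_i=\alpha]D_j .$$

By (2) for agent $i$, there is a nondecreasing right-continuous function $X$, depending only on $\sigma_{-i}$, such that $x(z)$ lies between the one-sided limits of $X$ at $y+D_i$. By decisiveness, $X$ rises from $0$ to $1$.

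**Lemma 2.** *Fix $j\neq i$ and $\sigma_{-ij}$. Consider the bilinear forms $f(\delta,\varepsilon)=U_i(\delta,\varepsilon,\sigma_{-ij})$ and $g(\delta,\varepsilon)=U_j(\delta,\varepsilon,\sigma_{-ij})$.*

*(a) If $g(\delta,\sigma_j'-\sigma_j)\ne0$ for some $\delta$, then $\sigma_j$ and $\sigma_j'$ give the same function $X$.*

*(b) We have $fg\ge0$ everywhere, and $f$ and $g$ are linearly dependent.*

*Proof.* Let $\varepsilon=\sigma'_j-\sigma_j$. Changing the sign of $\delta$ if necessary, suppose $g(\delta,\varepsilon)>0$. Put $d=\gamma f(\delta,\varepsilon)$, and let $X,X'$ correspond to $\sigma_j,\sigma_j'$. Choose $\sigma_i$ whose support contains that of $\delta$.

For small $|\lambda|$, let $z=z(y,\lambda\delta,\sigma)$, and let $z'$ be the same profile with $\sigma_j'$ in place of $\sigma_j$. Inequality (2) for agent $j$ gives $\lambda(x(z')-x(z))\ge0$. Using both signs of $\lambda$, we obtain for each small $\lambda>0$

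$$X'(u+\lambda d)\ \ge\ X(u)\ \ge\ X'(u-\lambda d)$$

for all but countably many $u$. Letting $\lambda\to0$ along a sequence proves (a). If $d<0$, these inequalities make the nondecreasing function $X'$ constant, which it is not. Hence $d\geq 0$, and by scaling $fg\ge0$ everywhere.

Now suppose $g\not\equiv0$. Two linear forms with a nonnegative product are linearly dependent. So on the set $\{g\ne0\}$, the ratio $f/g$ does not change when one argument changes. Any two points $(\delta,\varepsilon)$ and $(\delta',\varepsilon')$ of this set are joined through $(\delta,\varepsilon'')$ and $(\delta',\varepsilon'')$, where $\varepsilon''$ avoids two hyperplanes. Thus $(f-\kappa g)g\equiv0$ for a constant $\kappa$. Both factors are polynomials on each finite-dimensional subspace, so $f=\kappa g$. □

The next two lemmas share a construction. Fix distinct agents $i,j,k$, and restrict attention to finite sets of types large enough to witness every exposure. Each cross difference is then a polynomial.

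Take $\delta\in\mathcal D_i$, $\varepsilon\in\mathcal D_j$, $\varepsilon'\in\mathcal D_k$ and a full-support $\sigma$. Call this choice *generic* if each cross difference among $i,j,k$ that is not identically zero is nonzero there. Generic choices are dense. Scale $\delta,\varepsilon,\varepsilon'$ down so that $\sigma_i\pm\delta$ are lotteries, and so that the choice stays generic when $\sigma_j,\sigma_k$ are replaced by $\sigma_j+s\varepsilon,\ \sigma_k+t\varepsilon'$ for $|s|,|t|\le1$.

This gives a family of test profiles $z(y,s,t)$. Each $D_l(s,t)$ is affine in $s$ and affine in $t$. By (1), $u_j=U_j(z(y,s,t))$ is convex and Lipschitz in $s$, and for almost every $s$,

$$\partial_su_j=\gamma U_j(\sigma_i,\varepsilon,\sigma_k+t\varepsilon',\sigma_{-ijk})+x(z)\,\partial_sD_j .\tag{3}$$

The analogous formula holds for $\partial_tu_k$, where $u_k=U_k(z(y,s,t))$.

**Lemma 3.** *If $j\to i$ and $i\to k$, then $j\to k$.*

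*Proof.* By Lemma 2(a), the function $X$ depends only on $t$. Call it $X_t$. Suppose $j\not\to k$. Then $u_j$, the first term on the right of (3), and the nonzero number $\partial_sD_j$ are all independent of $t$. Hence

$$X_0(y+D_i(s,0))=X_1(y+D_i(s,1))\quad\text{for almost all }(y,s).$$

The same holds with $-\delta$ in place of $\delta$, which negates $D_i$. Fix $s$ for which both identities hold for almost every $y$, and let $d=D_i(s,1)-D_i(s,0)$. Then $d\neq0$ because $i\to k$, and $X_1(u+d)=X_0(u)=X_1(u-d)$ almost everywhere. A monotone function rising from $0$ to $1$ cannot be periodic. □

If $j$ and $k$ are exposed to each other, Lemma 2(b) shows that

$$\lambda_{jk}=\frac{U_j(\varepsilon,\varepsilon',\sigma_{-jk})}{U_k(\varepsilon,\varepsilon',\sigma_{-jk})}$$

is a rational function of $\sigma_{-jk}$ alone, positive at generic points. It is an exchange rate between the two agents' payoffs. So far, a third agent's type could alter it.

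**Lemma 4.** *If $i,j,k$ are all exposed to one another, then $\lambda_{jk}=\lambda_{ji}\lambda_{ik}$.*

*Proof.* Work at a generic choice. By Lemma 2(a), applied to $j$ and to $k$, one function $X$ serves for all $(s,t)$. For $l\in\{j,k\}$ put $b_l=\gamma U_l(\varepsilon,\varepsilon',\sigma_{-jk})$.

For an axis-parallel rectangle $B\subseteq[-1,1]^2$, let $m(B)$ be its area. Let $f_y(B)$ and $g_y(B)$ be the alternating sums of $u_j$ and $u_k$ over its corners. These are $(j,k)$ cross differences of $U_j$ and $U_k$ at test types. By Lemma 2(b), $f_y$ and $g_y$ are linearly dependent as functions of $B$. So are $f_y+f_{y'}$ and $g_y+g_{y'}$, by giving agent $i$ an even lottery over its test types for $y$ and $y'$.

Let $y'\to-\infty$. Then $x\to0$ uniformly in $(s,t)$, so (3) gives $f_{y'}\to b_jm$ and $g_{y'}\to b_km$. Linear dependence passes to pointwise limits. Therefore

$$0=(f_y+b_jm)\wedge(g_y+b_km)=(b_kf_y-b_jg_y)\wedge m .$$

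Thus $b_kf_y-b_jg_y$ is a multiple of area, for every $y$.

Convolve this identity in $y$ with a smooth, compactly supported probability density. This replaces $X$ by a smooth function $Y$ with $Y'\geq0$ and $\int Y'=1$. By (3), the smoothed $f_y$ and $g_y$ have densities

$$b_j+Y\,\partial_s\partial_tD_j+Y'\,\partial_tD_i\,\partial_sD_j\qquad\text{and}\qquad b_k+Y\,\partial_s\partial_tD_k+Y'\,\partial_sD_i\,\partial_tD_k,$$

with $Y$ and $Y'$ evaluated at $y+D_i(s,t)$. Hence $C_0Y(y+D_i)+C_1(s,t)Y'(y+D_i)$ does not depend on $(s,t)$. Here $C_0$ is a constant and

$$C_1=b_k\,\partial_tD_i\,\partial_sD_j-b_j\,\partial_sD_i\,\partial_tD_k .$$

Differentiating in $s$ at the origin gives an equation with constant coefficients, valid on all of $\mathbb R$:

$$(C_0\,\partial_sD_i+\partial_sC_1)\,Y'+C_1\,\partial_sD_i\,Y''=0 .$$

We have $\partial_sD_i\ne0$. If $C_1(0,0)\neq0$, then $Y'(u)=ce^{\kappa u}$ for some constants, which contradicts $\int Y'=1$. So $C_1(0,0)=0$, that is,

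$$\frac{b_j}{b_k}=\frac{\partial_sD_j}{\partial_sD_i}\cdot\frac{\partial_tD_i}{\partial_tD_k}.$$

This is the claim. □

**Lemma 5.** *If $i$ and $j$ conflict, then $U_i$ has arbitrarily large $(i,j)$ cross differences on profiles of one-period types $[r,o]$. In particular, $i\to j$.*

*Proof.* Let $\alpha$ and $\beta$ be the conflicting actions. Give the two agents bonuses $y_i,y_j\geq0$ for them, and give everyone else zero rewards. The probabilities of the two actions satisfy $x_i+x_j\le1$.

Given $M$, choose $y^0$ with $x_i(y^0,0)\ge\frac34$, and then $y^1$ with $x_j(y^0+2M,y^1)\ge\frac34$. For $y_i\in[y^0,y^0+2M]$, monotonicity gives $x_i(y_i,0)\ge\frac34$ and $x_i(y_i,y^1)\le\frac14$. By (1), $x_i$ is a subgradient of $U_i$ in $y_i$. So the cross difference over this rectangle has absolute value at least $M$. □

**Theorem 1.** *There are a nonempty set $J\subseteq I$, weights $w_j>0$ for $j\in J$, and a function $W$ of $\theta_J$ with $W(o)=0$, such that the following holds. Put*

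$$S(\theta)(a)=\sum_{j\in J}w_jr_j(\theta_j,a_j)+\gamma W(\tau(\theta,a)).$$

*Whenever $\theta'$ and $\theta$ differ only in the type of one agent in $J$,*

$$W(\theta')-W(\theta)\ \ge\ \langle\pi(\theta),\,S(\theta')-S(\theta)\rangle.\tag{4}$$

*Moreover, $W(\delta,\cdot)=w_jU_j(\delta,\cdot)$ for $j\in J$ and $\delta\in\mathcal D_j$. If $F$ is conflict-connected, then $J=I$.*

*Proof.* Let $J$ be a strongly connected component of the exposure graph with no outgoing edge. By Lemma 5, $J=I$ when $F$ is conflict-connected. By Lemma 3, any two members of $J$ are exposed to each other. Their payoffs do not depend on types outside $J$.

Let $j,k\in J$ be distinct, and let $i\in J\setminus\{j,k\}$. The right side of the identity in Lemma 4 does not involve $\sigma_i$, so neither does $\lambda_{jk}$. Hence $\lambda_{jk}$ depends on no agent's lottery and is a positive constant. This constant does not change when the finite sets of types are enlarged. By Lemma 4 and $\lambda_{jk}\lambda_{kj}=1$, we can write $\lambda_{jk}=w_k/w_j$. Thus $w_jU_j$ and $w_kU_k$ have the same $(j,k)$ cross differences.

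Number the members of $J$ as $1,\dots,m$, and set

$$W(\theta)=\sum_{k=1}^m w_kU_k(\theta_1,\dots,\theta_k,o,\dots,o).$$

Substitute $\delta\in\mathcal D_j$ for $\theta_j$. The terms with $k<j$ vanish. In a term with $k>j$, we may replace $\theta_k$ by $\theta_k-o$, and then $w_kU_k$ by $w_jU_j$. The sum telescopes to $w_jU_j(\delta,\theta_{-j})$. Multiplying (1) by $w_j$ now gives (4). □

Using (4) in both directions gives, for any such unilateral change,

$$\min_{a\in F}\,(S(\theta')-S(\theta))(a)\ \le\ W(\theta')-W(\theta)\ \le\ \max_{a\in F}\,(S(\theta')-S(\theta))(a).\tag{5}$$

In particular, a unilateral change that shifts $S$ by a constant shifts $W$ by that constant.

### 3.2 Deterministic policies

**Theorem 2.** *Let $F$ be arbitrary, and let $\pi$ be a deterministic, decisive, truthful Markov policy. There are weights $w_i\ge0$, not all zero, and offsets $c:F\to\mathbb R\cup\{-\infty\}$, not all infinite, with the following property. At every profile, each agent with $w_i>0$ receives its component of an optimal joint action for the MDP with reward*

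$$c(a)+\sum_iw_ir_i(\theta_i,a_i).$$

*If $F$ is conflict-connected, all weights are positive. In that case $\pi$ selects the optimal joint action whenever it is unique.*

*Proof.* Take $J,w,W$ from Theorem 1, with weight zero outside $J$. Fix the types outside $J$, and let $a$ range over $\prod_{j\in J}A_j$. For fixed transitions $\sigma$, define

$$\phi_\sigma(r)=W([r,\sigma]),\qquad r\cdot a=\sum_{j\in J}w_jr_j(a_j),\qquad c_\sigma(a)=\inf_r\,\big(\phi_\sigma(r)-r\cdot a\big).$$

Let $r+Ma$ denote $r$ with every entry $r_j(a_j)$ raised by $M$. For any $r'$ and all large $M$, the difference $(r+Ma)_j-r'_j$ is largest at $a_j$. Applying (5) one agent at a time gives $\phi_\sigma(r+Ma)-\phi_\sigma(r')\le(r+Ma-r')\cdot a$. Hence, for every $r$,

$$\phi_\sigma(r+Ma)-(r+Ma)\cdot a\ \longrightarrow\ c_\sigma(a)\qquad(M\to\infty).\tag{6}$$

Given $r$ and $M$, go through the agents of $J$ in order. Let $a_j$ be the action that $j$ receives at the current profile, and raise $r_j(a_j)$ by $M$. By (4) and (5), this raises $\phi_\sigma$ by exactly $w_jM$. For the resulting $a$, the left side of (6) therefore equals $\phi_\sigma(r)-r\cdot a$. Some $a$ results for arbitrarily large $M$, so

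$$\phi_\sigma(r)=\max_a\,\big(c_\sigma(a)+r\cdot a\big).\tag{7}$$

By (4), raising the reward of the action that $j$ receives by any $\eta>0$ raises $\phi_\sigma$ by at least $w_j\eta$. So that action is a component of a maximizer in (7).

Suppose $c_\sigma(a)$ is finite. For large $M$, the unique maximizer at $r=Ma$ is $a$, and so the policy gives $a$ to $J$. In particular, $a$ extends to a feasible action. If $\sigma'$ differs from $\sigma$ for one agent, (4) gives

$$\phi_{\sigma'}(Ma)-\phi_\sigma(Ma)\ge\gamma W(\sigma'(a))-\gamma W(\sigma(a)).$$

By (6), $c_{\sigma'}(a)-\gamma W(\sigma'(a))\ge c_\sigma(a)-\gamma W(\sigma(a))$. The left side is therefore finite, and symmetry gives equality. Thus $c(a):=c_\sigma(a)-\gamma W(\sigma(a))$ is independent of $\sigma$. We regard $c$ as a function on $F$.

Any profile $\theta$ has the same $S$ as the profile $[r,\sigma]$ formed from its current rewards and transitions. Replacing one type at a time, (5) shows that it also has the same $W$. So (7) becomes

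$$W(\theta)=\max_{a\in F}\,\big(c(a)+S(\theta)(a)\big).$$

This is the Bellman equation of the stated MDP. Only finitely many profiles are reachable from $\theta$, so $W$ is its optimal value function.

Finally, at any $\theta$, give $j\in J$ a fresh initial state with the same transitions and an extra reward $\eta$ for $\pi_j(\theta)$. By (4), $W$ rises by at least $w_j\eta$. Taking $\eta$ small shows that $\pi_j(\theta)$ is a component of a maximizer at $\theta$. □

The qualification about ties is needed. Two agents with the same constant reward for a shared resource may both be left idle. Under second-price charges, neither gains anything from being served.

### 3.3 Randomized policies

In a one-shot problem, a lottery over differently weighted Groves mechanisms is truthful in expectation. For Markov policies, a single weight vector governs all of the randomization.

**Theorem 3.** *Let $F$ be conflict-connected, and let $\pi$ be a decisive, truthful Markov policy. There are positive weights $w$ and a proper closed convex function $R$ with the following property. At every profile, each marginal $\pi_i(\theta)$ is the marginal of a lottery that is optimal in the $(w,R)$-planning problem.*

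*Proof.* Take $w$ and $W$ from Theorem 1, where now $J=I$. We must extend (4) from unilateral changes to arbitrary ones. To do so, we build continuations that let one agent add any vector to $S$.

*Step 1: concatenation and truncation.* Say that $o$ has horizon $0$, and that $[r_i,\sigma_i]$ has horizon $L+1$ if all its successors have horizon $L$. For a type $\theta_i$ of finite horizon, let $\theta_i\oplus\xi_i$ be obtained by replacing the terminal $o$ with $\xi_i$. This extends to lotteries by independent draws. For a profile $\theta$ of horizon $L$,

$$W(\theta\oplus\xi)=W(\theta)+\gamma^LW(\xi).\tag{8}$$

This is trivial for $L=0$. For $L\ge1$, induction gives $S(\theta\oplus\xi)=S(\theta)+\gamma^LW(\xi)$ for every $\xi$. Appending the $\xi_i$ one at a time and using (5) gives (8).

For any type, let $\theta_i^{[L]}$ be the type unrolled for $L$ periods and then sent to $o$. Consider profiles whose coordinates are reachable from those of $\theta$, each either truncated at $L$ or left whole. Let $e_L$ be the largest absolute change in $W$ from truncating one more coordinate at $L$. By (5), $e_{L+1}\le\gamma e_L$. Hence $W(\theta^{[L]})\to W(\theta)$ and $S(\theta^{[L]})\to S(\theta)$.

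*Step 2: isolating a product.* Call a function $p$ on $[-1,1]^n$ *$L$-realizable* if there are lotteries $\xi_k(u_k)$ on types of horizon $L$ such that $W(\xi(u))-p(u)$ is constant. By (8), if $p$ is $L$-realizable and $p'$ is $L'$-realizable, then $p+\gamma^Lp'$ is $(L+L')$-realizable. Call $K\subseteq I$ *rich* if, for one $L$ and all real $M$, the function $M\prod_{k\in K}u_k$ is $L$-realizable.

We claim that $K$ is rich if the mixed difference of $W$ in all coordinates of $K$ is unbounded on profiles of some fixed horizon $L$. Let each $k\in K$ mix its two types with probabilities $(1\pm u_k)/2$. This realizes a multilinear polynomial $p$ in $u_K$ with an arbitrarily large top coefficient. Fix $l\in K$. For each other $k\in K$ in turn, replace $p$ by

$$p(\gamma^Lu_l,\gamma^Lu_k,\dots)+\gamma^L\,p(-u_l,-u_k,\dots),$$

and replace $L$ by $2L$. This cancels every monomial containing exactly one of $u_l$ and $u_k$, and creates no new monomial. It multiplies the top coefficient by $\gamma^L+\gamma^{2L}$. At the end, only the constant and the top monomial remain. Rescaling one variable gives any desired $M$, which proves the claim.

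*Step 3: $I$ is rich.* Conflicting pairs are rich by Lemma 5 and Step 2. Suppose that $K$ is rich and that $i\in K$ conflicts with $j\notin K$. Put $P=\prod_{k\in K\setminus\{i\}}u_k$. For one horizon $L$ and every $M$, some lotteries $\xi$ realize $Mu_i(P+u_j)$.

Using test profiles for agent $i$, define $\psi(w_iy)=W(z(y,0,o))-w_iy^-$. By (4) and decisiveness, $\psi$ is convex with limiting slopes $0$ and $1$. Every test profile satisfies

$$W(z(y,\delta,\sigma))=w_iy^-+\gamma W(\sigma)+\psi\big(w_iy+\gamma W(\delta,\sigma_{-i})\big).$$

To see this, first replace $\delta$ by $0$ while adding $\gamma W(\delta,\sigma_{-i})/w_i$ to the bonus. Then replace each $\sigma_k$ by $o$ in turn. Each move shifts $S$ by a constant, so (5) applies.

Take $\sigma_i=\xi_i(0)$ and $\sigma_i+\delta=\xi_i(1)$. For the other agents of $K\cup\{j\}$, take $\sigma_k=\xi_k(u_k)$ with $u_k=\pm1$. Hold the remaining agents fixed. Let agent $i$'s two types have $w_iy=\gamma M(v-2)$ with $v=\pm1$.

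Here $W(\sigma)$ is constant. So after removing terms that depend on $v$ alone, $W(z)/(\gamma M)$ converges as $M\to\infty$ to

$$(v+P+u_j-2)^+=\tfrac18(1+v)(1+P)(1+u_j).$$

The top coefficient is nonzero. By Step 2, $K\cup\{j\}$ is rich. Connectivity now shows that $I$ is rich.

*Step 4: a common subgradient.* Let $\theta^0,\dots,\theta^m$ be profiles of horizon $L+1$. We show that some $\mu\in\Delta(F)$ satisfies

$$W(\theta^l)-W(\theta^0)\ge\langle\mu,\,S(\theta^l)-S(\theta^0)\rangle\quad\text{for all }l.\tag{9}$$

Place these profiles in one family $\theta(\omega)=[r,\sigma]$. Agent $k$'s parameter $\omega_k=(r_k,\sigma_k)$ ranges over a polytope of bounded rewards and of lotteries on a fixed finite set of horizon-$L$ types. Let $Q\subset\mathbb R^F$ be a cube whose interior contains every $S(\theta(\omega))$, and let $N$ exceed its side length.

Concatenate one product block from Step 3 for each $b\in F$. This gives lotteries $\xi_k(u_k)$, with $u_k\in[-1,1]^F$, and a constant $C$ such that

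$$\gamma^{L+1}W(\xi(u))=C+N\sum_{b\in F}\prod_{k\in I}u_{k,b}.$$

For $g\in[-N,N]^F$, define $\tilde\theta(\omega,g)$ from $\theta(\omega)$ by sending agent $k$, after action $\alpha$, to $\sigma_k(\alpha)\oplus\xi_k(u_k)$, where

$$u_{1,b}=\mathbf 1[b_1=\alpha]\,g(b)/N,\qquad u_{k,b}=\mathbf 1[b_k=\alpha]\quad(k\ne1).$$

Only agent 1's type depends on $g$, and

$$S(\tilde\theta(\omega,g))=S(\theta(\omega))+g+C,\qquad W(\tilde\theta(\omega,0))=W(\theta(\omega))+C.$$

The first identity follows from (8). For the second, first append $\xi_k(0)$ for one agent at a time, which shifts $S$ by constants totalling $C$. Then switch each $u_k$ with $k\neq1$ to its stated value. This leaves $S$ unchanged because $u_1=0$. Now apply (5).

By (5), $W(\tilde\theta(\omega,g))$ is Lipschitz in $(\omega,g)$. At each interior point of differentiability, (4) applied to each agent's coordinates gives $dW=\langle\pi,dS\rangle$. For $q\in Q$, put

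$$\Phi(\omega,q)=W\big(\tilde\theta(\omega,\,q-S(\theta(\omega)))\big)-C .$$

In these coordinates $S=q+C$. So the Lipschitz function $\Phi$ has zero derivative in $\omega$ almost everywhere, and hence depends only on $q$. By (4) for agent 1, it has a subgradient in $\Delta(F)$ at every $q\in Q$. Since $W(\theta^l)=\Phi(S(\theta^l))$, the subgradient at $S(\theta^0)$ satisfies (9).

*Step 5: the Bellman equation.* By truncation and the compactness of $\Delta(F)$, (9) can be satisfied for any finite list of profiles. By compactness again, for each $\theta^0$ one $\mu$ satisfies it against all profiles. Define

$$R(\mu)=\sup_\theta\big(\langle\mu,S(\theta)\rangle-W(\theta)\big),\qquad\Psi(q)=\max_{\mu\in\Delta(F)}\big(\langle\mu,q\rangle-R(\mu)\big).$$

Then $R$ is proper, closed and convex, and $W(\theta)=\Psi(S(\theta))$ for all $\theta$. This is the Bellman equation of the $(w,R)$-planning problem. Its optimal lotteries at $\theta$ form the set $\partial\Psi(S(\theta))$.

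For $e\in\mathbb R^{A_i}$, let $\bar e(a)=w_ie(a_i)$. Giving agent $i$ a fresh initial state with extra rewards $e$ and using (4), we obtain

$$\Psi(S(\theta)+\bar e)\ge\Psi(S(\theta))+w_i\langle\pi_i(\theta),e\rangle .$$

This holds first for $e\ge0$, and then for all $e$ by adding constants. By the chain rule for subgradients of a finite convex function composed with a linear map [Rockafellar, 1970, Theorem 23.9], $\pi_i(\theta)$ is the marginal of some $\mu\in\partial\Psi(S(\theta))$. □

### 3.4 Approximation does not help

Consider a single resource: $A_i=\{0,1\}$, and at most one agent is active. Let $V_i$ be the optimal value that agent $i$ could obtain alone. The optimal welfare is at most $n\max_iV_i$, and two polynomial-time methods obtain at least $\max_iV_i$.

- In each period, follow the optimal action of the agent whose current $V_i$ is largest. This policy is Markov.
- Sell permanent control of the resource in a second-price auction at time $0$. This mechanism is truthful.

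Requiring both properties removes even a far weaker guarantee.

**Corollary 1.** *Fix a rational $\gamma$. Suppose that for every $n$ there is a deterministic truthful Markov policy for a single resource that always obtains a $2^{-\mathrm{poly}(n)}$ fraction of the optimal welfare. If one polynomial-time algorithm evaluates these policies on rational inputs, then P = NP.*

*Proof.* Let the guaranteed fraction be $1/\rho$. The policy is decisive, so Theorem 2 applies with positive weights.

Serving any given agent has the largest offset. Otherwise, a tiny one-time reward for that agent alone would go uncollected. So if only $i$ and $j$ have positive one-time rewards $y_i,y_j$ for service, then $i$ is served when $w_iy_i>w_jy_j$. The guarantee forces $1/\rho\le w_i/w_j\le\rho$. Binary search therefore finds the weight ratios to any inverse-polynomial relative accuracy in polynomial time.

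We adapt the reduction from Independent Set of Lehmann et al. [2002]. Take a graph on $n-1$ vertices, none isolated, with edges numbered $1,\dots,m$, and a target size $k$. Each vertex is an agent, who earns a prize in period $m+1$ if it was served in the periods of all its edges. One extra agent earns a prize if it was served in all periods $0,\dots,m$. It earns a consolation reward if it is not served in period $0$. Each of these MDPs has $O(m)$ states.

Scale the rewards so that their weighted discounted values are $1$ for each vertex, $k-\frac14$ for the extra prize, and $\frac14$ for the consolation, with total error below $\frac18$. If there is an independent set of size $k$, no optimal plan serves the extra agent in period $0$. Otherwise, every optimal plan does. One more evaluation of the policy decides which case holds. □

## 4 Truthful Planning: Markov Chains

Test profiles use agents whose types change while they are inactive. We now remove that possibility. A type is a finite Markov chain with nonnegative rewards and a current state. Exactly one agent is activated in each period, and the others stay frozen and earn nothing. The Gittins index of a state $s$ is

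$$G(s)=\sup_{T\ge1}\ \frac{\mathbb E_s\sum_{t<T}\gamma^tr(s_t)}{\mathbb E_s\sum_{t<T}\gamma^t},$$

where $T$ ranges over stopping times.

**Theorem 4.** [Gittins and Jones, 1974] *For finite chains with arbitrary real rewards, any policy that always activates a chain of largest Gittins index is optimal.*

An *index policy* assigns each type a number $H_i(\theta_i)\ge0$ and activates an agent with the largest number. Let $\varphi_i(v)$ be the number it assigns to the one-state chain with reward $v$. We require each $\varphi_i$ to be an increasing bijection of $[0,\infty)$.

To define transfers, we run Weber's [1992] prevailing-charge argument in reverse. For a function $g$ on the states of a chain, put

$$N_g(s)=\mathbb E_s\sum_{t\ge0}\gamma^t\min_{u\le t}g(s_u),\qquad\rho_g(s)=N_g(s)-\gamma\,\mathbb E_sN_g(s_1).$$

---

**Mechanism 2. (Transformed-Gittins)** *In every period:*

1. *The agents report $\hat\theta$.*
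2. *The planner activates an agent $j$ that maximizes $\varphi_j(G(\hat\theta_j))$.*
3. *Each $i\ne j$ is paid $\rho_g(\hat\theta_j)$, where $g=\varphi_i^{-1}\circ\varphi_j\circ G$. Agent $j$ is paid nothing.*

---

**Theorem 5.** *An index policy is truthful if and only if $H_i=\varphi_i\circ G$ for every $i$. In that case Transformed-Gittins implements it.*

*Proof.* We first show that a chain with rewards $\rho_g$ has Gittins index $g$. Write $m_t=\min_{u\le t}g(s_u)$. Restarting the minimum at a stopping time $T\ge1$ can only raise it, so

$$\mathbb E_s\sum_{t<T}\gamma^t\rho_g(s_t)=N_g(s)-\mathbb E_s\gamma^TN_g(s_T)\le\mathbb E_s\sum_{t<T}\gamma^tm_t\le g(s)\,\mathbb E_s\sum_{t<T}\gamma^t.$$

Both inequalities are equalities when $T$ is the first time at which $g(s_t)<g(s)$.

Under Mechanism 2, agent $i$ therefore faces a bandit problem in which every arm $j$, including its own, has Gittins index $\varphi_i^{-1}(\varphi_j(G(\theta_j)))$. Any reporting strategy induces a policy for this problem. Truthful reporting always activates an arm of largest index, so it is optimal by Theorem 4.

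Conversely, suppose the policy is truthful. The proof of Lemma 1 applies unchanged in this domain. Fix $m>0$, give all agents other than $i$ one-state chains of index $m$, and put $p=\varphi_i^{-1}(m)$. For a type $s$ of agent $i$, write $U(s)$ for its payoff and $x(s)$ for its probability of activation. Put $B(s)=r(s)+\gamma\,\mathbb E_sU(s_1)-\gamma U(s)$. Then (1) reads

$$(1-\gamma)\big(U(s')-U(s)\big)\ge x(s)\big(B(s')-B(s)\big).$$

The one-state chain with reward $v$ has $B=v$. It is activated if $v>p$ and is not activated if $v<p$. So it has $(1-\gamma)U=(v-p)^+$.

Comparing a general $s$ with such chains for $v<p$ and for $v>p$ gives $(1-\gamma)U(s)\ge(B(s)-p)^+$. Comparing in the other direction with $v=p$ gives $(1-\gamma)U(s)\le x(s)(B(s)-p)$. Hence

$$U(s)=\max\{\gamma U(s),\ r(s)-p+\gamma\,\mathbb E_sU(s_1)\},$$

and the policy attains the maximum.

This is the Bellman equation for a chain that costs $p$ per activation. In that problem, activating is optimal only if $G(s)\ge p$, and waiting is optimal only if $G(s)\le p$. So $H_i(s)>m$ implies $\varphi_i(G(s))\ge m$, and $H_i(s)<m$ implies $\varphi_i(G(s))\le m$. Since $m>0$ is arbitrary, $H_i=\varphi_i\circ G$. □

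Taking $\varphi_1(v)=v^2$ and $\varphi_2(v)=v$ gives a truthful policy that is not an affine maximizer, so the characterization of Section 3 does not extend to frozen chains. The planner may compare different agents on nonlinear scales. It has no freedom in ranking the states of a single agent, where an index policy must follow the Gittins index.

## 5 Conclusion

Cavallo, Parkes and Singh showed that optimal planning suffices for truthfulness. We have shown that, for decisive Markov policies over arbitrary local MDPs, it is also necessary, up to weights, offsets and ties. Under conflict-connectedness, randomization adds only a convex regularizer. A designer who wants a different decisive policy must let decisions depend on history, restrict the local models as in Section 4, or weaken the equilibrium notion.

Three questions remain open. We do not know what happens without decisiveness, or whether Theorem 3 holds without conflict-connectedness. We also do not know whether the characterization survives if incentives are required only after reports that are consistent with earlier ones.
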